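# Extracting the collective wisdom without linear posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a crowd reveal the probability of an event to someone who knows neither its prior nor its signal distributions? Peker (2023) showed that predictions and meta-predictions locate the true probability if posterior expectations are linear in the signals and some expert is exactly right. This paper removes both conditions. Each expert still reports two numbers, but the meta-prediction is now a randomly assigned quantile of another expert's prediction. I assume a common prior, conditionally i.i.d. signals with common support, and that equal predictions imply equal beliefs. A recursion on the population distribution of reports then converges in mean square to the true probability if and only if that probability is *estimable*, meaning that it can be approximated by population averages of functions of the predictions. Unbiased signals with finite variance qualify under any prior. In a crowd of size $N$, a linear program recovers an estimable probability at rate $N^{-1/2}$ if predictions take finitely many values. A regularized version is consistent under a bounded-variation condition on likelihood ratios. No algorithm based on predictions and the usual meta-predictions is consistent for all estimable probabilities.

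**Keywords**— Wisdom of Crowds, Meta-predictions, Shared Information, Inverse Problems

## 1 Introduction

Forecasters read the same reports and learn from the same history. When this shared information is misleading, their errors point the same way, and recruiting more forecasters does not repair the average. One remedy is to ask each forecaster for a *meta-prediction* about what the others will say (Prelec, 2004; Prelec et al., 2017). Differences between what people say and what they expect to hear help to separate private from shared information.

For an unknown probability $\theta$ that varies continuously, the theory behind this remedy rests on the linear aggregation problem of Palley and Soll (2019). Each prediction is a fixed weighted average of a shared and a private signal, and each meta-prediction estimates the average prediction. In this model, Peker (2023, Theorem 4) proves that his Surprising Overshoot (SO) algorithm returns $\theta$ in an infinite population, provided that some agent predicts $\theta$ exactly. In his Beta–Bernoulli example the proviso has probability zero, because predictions take finitely many values while $\theta$ is continuously distributed. Knowledge-weighting (Palley and Satopää, 2023) needs no such agent, but its justification also uses linearity, as does that of neutral pivoting (Rilling, 2024). Linearity is a demanding requirement. It typically fails once the prior is not conjugate to the signals.

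This paper proposes the Integrated Overshoot (IO) algorithm, which needs neither linearity nor an accurate agent. Each agent reports a prediction and one quantile, at a random level, of her belief about another agent's prediction. Agents have a common prior and conditionally i.i.d. signals with common support, and agents with equal predictions have equal beliefs. Under these assumptions I obtain three results.

First, a recursion on the population distribution of reports converges to $\theta$ in mean square exactly when $\theta$ can be approximated by population averages of functions of the predictions (Theorem 2). This condition holds for Peker's signals under every nondegenerate prior on $(0,1)$. Second, a linear program gives a finite-sample estimator, with consistency and convergence rates under finiteness or bounded-variation conditions (Theorem 3). Third, the usual meta-prediction cannot deliver these results, and neither can any fixed finite list of expectations about another agent's prediction (Theorem 4). Theorem 5 identifies cases in which no report about other agents' beliefs would help.

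The closest results outside the linear model concern finitely many states. Chen et al. (2026) recover the state from full posterior vectors and expected average posteriors under a rank condition. They also allow forms of correlation and misspecification that I do not treat. Prelec and McCoy (2022) and Libgober (2023) use beliefs about the states together with beliefs about the distribution of others' reports. The factorization of peer beliefs into posteriors and likelihoods used below comes from this literature. Here the state space may be a continuum, the decision maker need not know it, and each agent reports two scalars. Song et al. (2026) also aggregate quantile reports, but their quantiles concern the outcome.

Several tools are borrowed. Higher-order expectations are represented by powers of a Markov operator in Samet (1998) and Golub and Morris (2020), and Kong (2024) uses such expectations for aggregation. The recursion is the iteration of Landweber (1951). The estimating equation is a nonparametric instrumental-variable equation (Newey and Powell, 2003), in which a functional can be identified even if the solution is not (Severini and Tripathi, 2012). The linear program is in the spirit of the Dantzig selector (Candès and Tao, 2007). The contribution is to show that two incentivized reports produce such an equation, and that under the stated conditions its solutions average to $\theta$.

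Section 2 sets out the model. Section 3 constructs the algorithm and states its guarantees. Section 4 gives the impossibility results, Section 5 discusses scope, and Section 6 closes the paper.

## 2 The Framework

A decision maker (DM) wants to know the probability $\theta$ of an event with indicator $Y$. This probability is a function $\theta(\xi)\in[0,1]$ of a state $\xi$ in a standard Borel space. One may take $\xi=\theta$. There are $N\ge2$ risk-neutral agents with a common belief $\pi$ about $\xi$. This belief already incorporates their shared information, on which all probabilities below are conditioned.

Agent $i$ observes a private signal $t_i$. Given $\xi$, the signals are i.i.d. and independent of $Y$, and $P(Y=1\mid\xi)=\theta$. The belief $\pi$, the function $\theta(\cdot)$ and the signal distributions form an *information structure*. It is common knowledge among the agents and unknown to the DM. Write $x_i=x(t_i)=E[\theta\mid t_i]$. Let $F_\xi$ be the distribution of $x_i$ in state $\xi$, and let $\bar F$ be its unconditional distribution.

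**Assumption 1 (Common support).** *The signal has a jointly measurable density $p_\xi(t)>0$ with respect to a fixed $\sigma$-finite measure.*

**Assumption 2 (Revealing predictions).** *The posterior depends on the signal only through the prediction. That is, $p_\xi(t)/\int p_{\xi'}(t)\,d\pi(\xi')=v_\xi(x(t))$ for a jointly measurable function $v>0$.*

Together these give $dF_\xi=v_\xi\,d\bar F$. Assumption 2 holds, for instance, when predictions are strictly increasing in a real signal. Appendix B treats crowds that violate it.

Define $A:L^2(\bar F)\to L^2(\pi)$ and its adjoint by

$$Af(\xi)=\int f\,dF_\xi,\qquad A^*h(x)=\int h(\xi)v_\xi(x)\,d\pi(\xi).$$

Thus $Af$ is the population average of $f(x_i)$, and $A^*h$ is an agent's posterior expectation of $h$. Both are conditional expectations and hence contractions. I write $\|\cdot\|$ for either $L^2$ norm. The identity function $\iota(x)=x$ satisfies $\iota=A^*\theta$.

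**Definition 1 (Estimability).** *Let $\theta^*$ be the orthogonal projection of $\theta$ onto the closure of the range of $A$. The probability $\theta$ is estimable if $\theta=\theta^*$ almost surely.*

**Lemma 1.** *Under Assumptions 1 and 2, $\theta$ is estimable in each of the following cases.*

*(i) Signals are real, have finite variance, and satisfy $E[t_i\mid\xi]=\theta$. In this case $\theta=A\varphi$ for some $\varphi$ with $\operatorname{Var}\varphi(x_i)\le\operatorname{Var}t_i$.*

*(ii) No nonzero $h\in L^2(\pi)$ satisfies $E[h(\xi)\mid t_i]=0$ almost surely.*

Appendix A contains the proofs. Two examples show the reach of the lemma.

In Peker (2023), $t_i$ is the mean of $\ell$ Bernoulli draws with parameter $\theta$, and the prior is such that $x_i=(1-\omega)s+\omega t_i$ for a shared signal $s$ and a weight $\omega$. Keep these signals and allow any nondegenerate $\pi$ on $(0,1)$. Likelihood ratios are strictly monotone, so $x(t)$ is strictly increasing. Both assumptions hold and case (i) applies.

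For the second example, let $t_i$ be a real state $\xi$ plus Gaussian noise. Let $\pi$ be nondegenerate and $\theta(\cdot)$ strictly increasing. The assumptions hold for the same reason. Case (ii) applies because convolution with a Gaussian is injective on finite signed measures.

## 3 The Integrated Overshoot algorithm

Section 3.1 describes the reports, and Section 3.2 relates them to the error of the average prediction. Section 3.3 states the main theorem. Section 3.4 turns to finite crowds.

### 3.1 Belief elicitation

The DM gives each agent a level $\tau_i$, drawn uniformly from $(0,1)$ independently of everything else. The agent reports a prediction and a meta-prediction. Her report is *truthful* if the prediction is $E[\theta\mid t_i]$ and the meta-prediction is

$$z_i=\inf\{u\in[0,1]:P(x_j\le u\mid t_i)\ge\tau_i\},\qquad j\ne i.$$

For $\tau_i=0.7$, she names the 70th percentile of what she thinks another agent will say. With the quantile loss $\rho_\tau(u)=u(\tau-\mathbb 1(u<0))$ (see Gneiting and Raftery, 2007), her payoff is a constant minus

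$$(Y-x_i)^2+\frac1{N-1}\sum_{j\ne i}\rho_{\tau_i}(x_j-z_i).$$

**Theorem 1.** *For every $N\ge2$, if the other agents are truthful, then the truthful report is a best response, and almost surely the only one.*

Payments use only $Y$ and the reports. From now on all reports are taken to be truthful.

### 3.2 Overshoot rates at every threshold

Put $G=A^*A$. Then $Gf(x_i)$ is agent $i$'s expectation of $f(x_j)$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Given $\xi$, the pairs $(x_i,z_i)$ are i.i.d., the distribution of $z_i$ is absolutely continuous with respect to $F_\xi$, and for every bounded measurable $f$,*

$$E[f(z_i)\mid \xi,x_i]=Gf(x_i).$$

The right side does not depend on $\xi$. Although the DM sees the crowd in only one state, its reports therefore reveal the whole operator $G$. Taking $f=\iota$ shows that $z_i$ is an unbiased randomization of the usual meta-prediction.

Suppose that $\theta=A\varphi$ for a bounded $\varphi$. Applying $A^*$ gives $G\varphi=\iota$, so

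$$E[\varphi(z_i)\mid\xi,x_i]=x_i,\qquad E[\varphi(x_i)\mid\xi]=\theta. \tag{1}$$

The transformation that turns meta-predictions into predictions on average also turns predictions into $\theta$ on average.

To connect this with overshoots, let $\bar x=E[x_i\mid\xi]$. Define the overshoot surprise at threshold $u$ by $\Delta p(u)=P(z_i>u\mid\xi)-P(x_i>u\mid\xi)$. If $\varphi$ is continuous and of bounded variation, then (1) and Fubini's theorem give

$$\theta=\bar x-\int_0^1\Delta p(u)\,d\varphi(u).$$

The SO algorithm compares overshoot rates at the single threshold $\bar x$. Here the correction integrates the surprise over all thresholds, with weights that must be learned from the reports.

### 3.3 Recovering the probability in the population

Let $P_\xi$ be the distribution of $(x_i,z_i)$ in the realized state, which an infinite crowd reveals. Starting from $\varphi_0=0$, define

$$\varphi_{k+1}(x)=\varphi_k(x)+x-E_{P_\xi}[\varphi_k(z)\mid x],\qquad \theta_k=E_{P_\xi}[\varphi_k(x)]. \tag{2}$$

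Each step adds the current residual in the first equation of (1). By the absolute continuity in Lemma 2, the choice of versions of the conditional expectations does not matter. Hence $\theta_k$ is a function of $P_\xi$ alone.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) The error $E(\theta_k-\theta)^2$ is nonincreasing in $k$, and $\theta_k\to\theta^*$ in mean square. In particular, $\theta_k\to\theta$ in mean square if and only if $\theta$ is estimable.*

*(ii) If $\theta=A\varphi$ for some $\varphi\in L^2(\bar F)$, then $\theta_k\to\theta$ almost surely, and for all $k\ge1$,*

$$E(\theta_k-\theta)^2\le\frac{\operatorname{Var}\varphi(x_i)}{2ek}.$$

For unbiased signals in $[0,1]$, Lemma 1 turns the bound into $1/(8ek)$, whatever the prior and however weak the signals.

The first two terms of the sequence are familiar. The term $\theta_1$ is the average prediction $\bar x$. The term $\theta_2=2\bar x-\bar z$, where $\bar z=E[z_i\mid\xi]$, is the minimal pivot of Palley and Soll (2019). In Peker's linear model, $\theta_k=\theta+(1-\omega)^k(s-\theta)$ for $k\ge1$. This converges to $\theta$ whether or not any agent is accurate.

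### 3.4 The Integrated Overshoot estimator

With a finite crowd it is more convenient to fit (1) directly. Let $\mathcal I$ be the family of intervals $[u,1]$ and $(u,1]$ with $u\in[0,1]$. For $f:[0,1]\to\mathbb R$, let $\|f\|_V$ be $|f(0)|$ plus the total variation of $f$.

**Definition 2 (The Integrated Overshoot algorithm).** *Given $\lambda\in[0,1]$:*

1. *Collect the reports $(x_i,z_i)$.*
2. *Choose, by any measurable rule, a minimizer $\hat g$ of $M_N(g)+\|g\|_V/\sqrt N$, where*
$$M_N(g)=\sup_{I\in\mathcal I}\Big|\frac1N\sum_{i=1}^N\mathbb 1(x_i\in I)\big(x_i-g(z_i)-\lambda g(x_i)\big)\Big|.$$
3. *Return $x_N^{IO}=\frac1N\sum_i\hat g(x_i)$.*

For $\lambda=0$, step 2 asks that the transformed meta-predictions match the predictions on average among the agents who overshoot any given threshold. Only the values of $g$ at $0$ and at the reports matter, because linear interpolation adds no variation. Step 2 is therefore a linear program with $O(N)$ variables and constraints, and its minimum is attained.

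Call a structure *$\Lambda$-regular* if $v$ can be chosen so that $\|v_\xi\|_V\le\Lambda$ and $\|1/v_\xi\|_V\le\Lambda$ for all $\xi$. For example, suppose that $x(t)$ is strictly increasing and that every ratio $p_{\xi'}/p_\xi$ is monotone and at most $\kappa$. Then $1/v_\xi$ is a mixture of monotone functions with values in $[1/\kappa,\kappa]$, and $\Lambda=2\kappa^3$ suffices.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and take $\lambda=0$ in parts (i)–(iii).*

*(i) If $\theta=A\varphi$ with $\|\varphi\|_V<\infty$, then $x_N^{IO}\to\theta$ in probability in $\pi$-almost every state.*

*(ii) If predictions take finitely many values and $\theta$ is estimable, then $x_N^{IO}-\theta=O_P(N^{-1/2})$ in $\pi$-almost every state.*

*(iii) If the structure is $\Lambda$-regular and $\theta=A\varphi$ with $\|\varphi\|_V<\infty$, then for an absolute constant $C$ and every $N$,*

$$E(x_N^{IO}-\theta)^2\le C\Lambda^2(1+\|\varphi\|_V)^4N^{-1/3}.$$

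*(iv) If the structure is $\Lambda$-regular for some $\Lambda$ and $\lambda=N^{-1/15}$, then $x_N^{IO}\to\theta^*$ in mean square. The estimator is thus consistent whenever $\theta$ is estimable.*

The DM needs to know neither $\Lambda$ nor $\varphi$. If signals are unbiased and lie in $[0,1]$, and $x(t)$ is strictly increasing, then part (i) applies with $\varphi$ a monotone extension of $x^{-1}$, so that $\|\varphi\|_V\le1$. Part (ii) covers Peker's signals under every nondegenerate prior on $(0,1)$. Its rate is the one the DM would obtain by averaging the private signals themselves.

## 4 Limits of aggregation by meta-predictions

The IO algorithm changes the meta-question. The next result shows that some change is unavoidable.

**Theorem 4.** *Fix functions $f_1,\dots,f_r:[0,1]\to\mathbb R$, and let agent $i$ report $x_i$ together with $E[f_k(x_j)\mid t_i]$ for $k=1,\dots,r$. There are two information structures, each with finitely many signals, satisfying Assumptions 1 and 2, and with $\theta$ estimable, that have the following property. In a state of probability at least $1/16$ under each structure, the reports have the same joint distribution for every $N$, while $\theta=0.3$ under one structure and $\theta=0.1$ under the other.*

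The case $r=1$, $f_1=\iota$ is the elicitation used by the SO algorithm, pivoting, knowledge-weighting and meta-probability weighting (Martinie et al., 2020). No way of processing those reports is consistent on the class in Theorem 3(ii).

One might also hope to drop estimability by asking more about the other agents. Call a report *peer-based* if it is determined by independent randomization, the agent's own prediction, and her hierarchy of beliefs about the others' predictions. The hierarchy includes her beliefs about their beliefs about predictions, and so on.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and suppose that $\theta^*$ takes values in $[0,1]$.*

*(i) Suppose an estimator uses only peer-based reports and is consistent in all estimable structures satisfying the two assumptions. Then it converges in probability to $\theta^*$ in the present structure.*

*(ii) Suppose $\theta'=2\theta^*-\theta$ also takes values in $[0,1]$. Then every estimator that uses only peer-based reports has mean squared error at least $E(\theta-\theta^*)^2$, either in this structure or in the one with $\theta'$ in place of $\theta$.*

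The lower bound in (ii) equals the limiting error in Theorem 2. For an example, take $\xi$ uniform on $(0,1)$, a binary signal with success probability $\xi$, and $\theta=1/4+\xi^2/2$. Then $\theta^*=1/6+\xi/2$, and both range conditions hold.

## 5 When is the IO algorithm useful?

The algorithm is meant for a DM who is unwilling to specify the prior or the signal distributions. If she knows that the problem is linear, knowledge-weighting already applies, and the random levels only add noise. Large crowds matter because each agent supplies one point of a distribution that the DM assembles across agents.

The results assume exact Bayesian reports and conditionally independent signals. Theorem 3 needs more than Theorem 2. In particular, the Gaussian example of Section 2 is covered in full generality only at the population level. I do not claim that the exponent in Theorem 3(iii) is optimal. The algorithm has also not been tested on human subjects, since the data sets in Peker (2023) do not contain quantile meta-predictions.

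## 6 Conclusion

Correcting for shared information does not require linear posteriors or a perfectly accurate expert. With a common prior, conditionally i.i.d. signals, common support and revealing predictions, two numbers per agent recover every estimable probability in the population limit. The usual meta-prediction is insufficient for this purpose, while a random quantile of the belief about a peer's prediction is sufficient. Whether people report such quantiles accurately enough is a question for experiments.

# Appendices

## A Proofs

### A.1 Lemma 1

(i) By Assumption 2, $\xi$ and $t_i$ are conditionally independent given $x_i$. Put $\varphi(x)=E[t_i\mid x_i=x]$. Then $E[t_i\mid x_i,\xi]=\varphi(x_i)$, so $\theta=E[t_i\mid\xi]=A\varphi$. Taking a conditional expectation does not increase variance.

(ii) The orthogonal complement of the range of $A$ is $\ker A^*$. This is trivial because $A^*h(x_i)=E[h(\xi)\mid t_i]$. ∎

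### A.2 Theorem 1

The two reports enter separate terms of the payoff. The expected squared loss has the unique minimizer $E[Y\mid t_i]=E[\theta\mid t_i]$. The expected quantile loss of a report $u$ is convex, with right derivative $P(x_j\le u\mid t_i)-\tau_i$. Its minimizers are therefore the $\tau_i$-quantiles. The quantile is unique for all but countably many $\tau_i$. ∎

### A.3 Lemma 2

Each pair is the same function of $(t_i,\tau_i)$, so the pairs are i.i.d. given $\xi$. We have $z_i\le u$ if and only if $\tau_i\le P(x_j\le u\mid t_i)$. Given $(\xi,t_i)$, the law of $z_i$ is thus the law of $x_j$ given $t_i$. By conditional independence and Assumption 2, this law is $\int F_{\xi'}\,v_{\xi'}(x_i)\,d\pi(\xi')$, and integrating $f$ against it gives $Gf(x_i)$. Absolute continuity follows because every $F_{\xi'}$ is equivalent to $F_\xi$. ∎

### A.4 Theorem 2

By Lemma 2 and the equivalence of $F_\xi$ and $\bar F$, recursion (2) produces the same bounded functions in every state, up to $\bar F$-null sets. They satisfy

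$$\varphi_{k+1}=\varphi_k+A^*(\theta-A\varphi_k),\qquad\theta_k=A\varphi_k.$$

Let $T=AA^*$. Applying $A$ gives $\theta-\theta_{k+1}=(1-T)(\theta-\theta_k)$, and therefore

$$\theta-\theta_k=(1-T)^k\theta.$$

The operator $T$ is self-adjoint with spectrum in $[0,1]$, so these norms are nonincreasing. By the spectral theorem, $(1-T)^k\theta$ converges to the projection of $\theta$ onto $\ker T=\ker A^*$. That projection is $\theta-\theta^*$, which proves (i).

For (ii), note that $(1-T)^kA\varphi=A(1-G)^k\varphi$. Since $G$ fixes constants, for $k\ge1$ we may subtract from $\varphi$ its mean under $\bar F$. Let $\mu$ be the spectral measure of this centered function for $G$. It is supported on $[0,1]$ and has mass $\operatorname{Var}\varphi(x_i)$. Then

$$E(\theta_k-\theta)^2=\int\gamma(1-\gamma)^{2k}\,d\mu(\gamma).$$

The integrand is at most $\gamma e^{-2k\gamma}\le1/(2ek)$, which gives the bound. Its sum over $k\ge1$ is at most $1$. Hence $\sum_k(\theta_k-\theta)^2$ has finite expectation, and $\theta_k\to\theta$ almost surely. ∎

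### A.5 Theorem 3

**Step 1: A basic inequality.** By the Jordan decomposition and the layer-cake formula, a function $f$ of bounded variation is an integral of indicators $\mathbb 1_I$, $I\in\mathcal I$, against a signed measure of total variation at most $\|f\|_V$. Since $\mathcal I$ is closed under intersection, it follows that $\sup|f|\le\|f\|_V$ and $\|fg\|_V\le\|f\|_V\|g\|_V$. Let

$$D=\sqrt N\sup_{I,J\in\mathcal I}\Big|\frac1N\sum_i\mathbb 1(x_i\in I,z_i\in J)-P_\xi(I\times J)\Big|.$$

Kiefer and Wolfowitz (1958) proved that $\sqrt N$ times the uniform error of an empirical distribution function on $\mathbb R^d$ exceeds $y$ with probability at most $c_1e^{-c_2y^2}$, where $c_1,c_2>0$ depend only on $d$. Apply this to $(-x_i,-z_i)$, treating open endpoints by limits. It follows that every moment of $D$ given $\xi$ is bounded by an absolute constant.

Simultaneously for all $f$ and $g$, the sample mean of $f(x_i)g(z_i)$ is within $D\|f\|_V\|g\|_V/\sqrt N$ of its $P_\xi$-mean. Let $M$ be the version of $M_N$ with $P_\xi$-means in place of sample means. Since $\|\iota\|_V=1$ and $\lambda\le1$,

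$$|M_N(g)-M(g)|\le D(1+2\|g\|_V)/\sqrt N.$$

Now let $\varphi$ have bounded variation and solve $(G+\lambda)\varphi=\iota$ almost everywhere. Put

$$B=1+\|\varphi\|_V,\qquad W=(1+D)B,\qquad\psi=\hat g-\varphi.$$

By Lemma 2, $M(\varphi)=0$. The optimality of $\hat g$ gives

$$\sqrt NM_N(\hat g)+\|\hat g\|_V\le D(1+2\|\varphi\|_V)+\|\varphi\|_V\le2W-B-1.$$

Hence $\|\psi\|_V\le2W$ and $\sqrt NM(\hat g)\le2W+4DW\le4W^2$. Moreover, $M(\hat g)=\sup_I|\int_I(G+\lambda)\psi\,dF_\xi|$. We conclude that

$$\Big|\int f\,(G+\lambda)\psi\,dF_\xi\Big|\le\frac{4W^2\|f\|_V}{\sqrt N}\quad\text{for all }f, \tag{3}$$

$$|x_N^{IO}-A\varphi(\xi)-A\psi(\xi)|\le\frac{D\|\hat g\|_V}{\sqrt N}\le\frac{2W^2}{\sqrt N}. \tag{4}$$

Here the operators act on $\psi$ with the sample held fixed. It remains to control $A\psi$ at the realized state, on which $\psi$ itself depends.

**Step 2: A common null set.** The map $\xi\mapsto dF_\xi/d\bar F$ takes values in the separable space $L^1(\bar F)$. Let $\Xi_0$ be the set of states mapped into the support of its distribution, so that $\pi(\Xi_0)=1$. Suppose $f$ is bounded and $Af=0$ almost surely. The closed set $\{w\in L^1(\bar F):\int fw\,d\bar F=0\}$ has probability one and so contains the support. Thus $Af(\xi)=0$ for every $\xi\in\Xi_0$.

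Since $\langle f,Gf\rangle=\|Af\|^2$, the same conclusion holds for every bounded $f$ with $Gf=0$.

**Step 3: Parts (i) and (ii).** Here $\lambda=0$ and $G\varphi=A^*\theta=\iota$, so Step 1 applies. Fix $\xi\in\Xi_0$ with $A\varphi(\xi)=\theta(\xi)$. Define

$$m(\varepsilon,R)=\sup\Big\{|Af(\xi)|:\ \|f\|_V\le R,\ \sup_{I\in\mathcal I}\Big|\int_IGf\,dF_\xi\Big|\le\varepsilon\Big\}.$$

I claim that $m(\varepsilon,R)\to0$ as $\varepsilon\to0$. Otherwise there are functions $f_n$, feasible for some $\varepsilon_n\to0$, with $|Af_n(\xi)|\ge\delta>0$. By Helly's selection theorem, a subsequence converges pointwise and boundedly to a function $f$. Dominated convergence gives $|Af(\xi)|\ge\delta$ and $\int_IGf\,dF_\xi=0$ for all $I$. Then $Gf=0$ almost everywhere under $F_\xi$, and hence under $\bar F$. This contradicts Step 2.

On the event $W\le w$, inequalities (3) and (4) give

$$|x_N^{IO}-\theta|\le m(4w^2/\sqrt N,\,2w)+2w^2/\sqrt N.$$

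Since $W$ is bounded in probability, (i) follows.

In (ii), the range of $A$ is finite-dimensional and hence closed. So $\theta=A\varphi$ for a function $\varphi$ on the finite support $S$ of $\bar F$, and $\varphi$ extends to a function of bounded variation. Taking point indicators in (3) gives $\max_S|G\psi|=O_P(N^{-1/2})$. By Step 2, the linear functional $f\mapsto Af(\xi)$ on $\mathbb R^S$ vanishes on $\ker G$. It is therefore bounded by a constant, depending on $\xi$, times $\max_S|Gf|$. Now apply (4).

**Step 4: From an average bound to the realized state.** Suppose that the structure is $\Lambda$-regular, which forces $\Lambda\ge1$. Fix an integer $n\ge1$. I show that there is a function $L\ge0$ with $EL(\xi)\le2n+1$ such that, for almost every $\xi$ and simultaneously for all $f$ of bounded variation,

$$Af(\xi)^2\le4L(\xi)\Big(\|Af\|^2+\frac{2\Lambda^2\|f\|_V^2}{n^3}\Big)+\frac{2\Lambda^2\|f\|_V^2}{n^2}. \tag{5}$$

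Let $U(u)$ be the total variation on $[0,u]$ of the $L^1(\pi)$-valued map $x\mapsto v_\cdot(x)$. Then $U(1)\le\Lambda$ and $E|v_\xi(x)-v_\xi(x')|\le|U(x)-U(x')|$. The function $H(u)=\bar F([0,u])+U(u)/\Lambda$ is nondecreasing with values in $[0,2]$.

Cut $[0,1]$ at $0$, at $1$, and at the points $\inf\{u:H(u)\ge2j/n\}$ for $1\le j<n$, where $\inf\emptyset=1$. The cut points and the open intervals between them form at most $2n+1$ cells. Each open cell has $\bar F$-mass at most $2/n$, and $U$ varies on it by at most $2\Lambda/n$. Discard the cells of mass zero.

Let $w(\xi)$ be the vector of cell probabilities $F_\xi(K)$, and let $c$ be the vector of $\bar F$-means of $f$ on the cells. Then $Af(\xi)=w(\xi)\cdot c+R(\xi)$, where

$$R(\xi)=\sum_K\frac1{2\bar F(K)}\iint_{K\times K}\big(v_\xi(x)-v_\xi(x')\big)\big(f(x)-f(x')\big)\,d\bar F(x)\,d\bar F(x').$$

Single points contribute zero, and the oscillations of $f$ over the open cells sum to at most $\|f\|_V$. Therefore

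$$|R(\xi)|\le\frac{\Lambda\|f\|_V}{n},\qquad E|R|\le\frac{2\Lambda\|f\|_V}{n^2},\qquad ER^2\le\frac{2\Lambda^2\|f\|_V^2}{n^3}.$$

Let $\Sigma=E[ww^\top]$, with pseudoinverse $\Sigma^+$, and put $L=w^\top\Sigma^+w$. Then $EL=\operatorname{rank}\Sigma\le2n+1$. Almost surely $w(\xi)$ lies in the range of $\Sigma$. For such $\xi$, the Cauchy–Schwarz inequality gives

$$(w(\xi)\cdot c)^2\le L(\xi)\,c^\top\Sigma c\le2L(\xi)\big(\|Af\|^2+ER^2\big).$$

Combining this with $Af(\xi)^2\le2(w(\xi)\cdot c)^2+2R(\xi)^2$ proves (5).

**Step 5: Parts (iii) and (iv).** Take $f=\psi/v_\xi$ in (3). This yields

$$\|A\psi\|^2+\lambda\|\psi\|^2\le8\Lambda W^3/\sqrt N.$$

Apply (5) to $\psi$ with $n=\lceil N^{1/6}\rceil$:

$$A\psi(\xi)^2\le64\Lambda^2W^3L(\xi)N^{-1/2}+8\Lambda^2W^2N^{-1/3}.$$

Take expectations, first given $\xi$ and then over $\xi$. The moment bounds on $D$, the bound $EL\le5N^{1/6}$, and (4) give

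$$E\big(x_N^{IO}-A\varphi(\xi)\big)^2\le C\Lambda^2B^4N^{-1/3}. \tag{6}$$

With $\lambda=0$, this is (iii).

For (iv), let $h=(T+\lambda)^{-1}\theta$ and $\varphi=A^*h$. Then $(G+\lambda)\varphi=A^*\theta=\iota$. The integral formula for $A^*$ gives $\|\varphi\|_V\le\Lambda\|h\|\le\Lambda/\lambda$. With $\lambda=N^{-1/15}$, the right side of (6) is thus at most $16C\Lambda^6N^{-1/15}$. Finally, $A\varphi=T(T+\lambda)^{-1}\theta$ converges to $\theta^*$ in $L^2(\pi)$ as $\lambda\to0$, by the spectral theorem. ∎

### A.6 Theorem 4

Use $n=r+3$ signals. Choose $a\in[-1,1]^n$ with distinct entries that sum to zero, and put $y_t=1/2+a_t/80$. Choose a nonzero $b\in[-1,1]^n$ orthogonal to the $r+2$ vectors $\mathbf 1$, $a$ and $(f_k(y_t))_t$. For $q\in\{1/8,1/16\}$, consider the following structure.

| State | Prior | $n$ times the probability of signal $t$ | $\theta$ |
|---|---|---|---|
| 1 | $1/4$ | $1+(a_t+b_t)/4$ | $0.6$ |
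| 2 | $1/4$ | $1-(a_t+b_t)/4$ | $0.4$ |
| 3 | $q$ | $1+b_t/4$ | $1/2-1/(40q)$ |
| 4 | $q$ | $1-b_t/4$ | $1/2+1/(40q)$ |
| 5 | $1/2-2q$ | $1$ | $1/2$ |

All signal probabilities are positive, and the signal is unconditionally uniform. The posterior probability of a state is therefore the product of its entries in the second and third columns. This gives

$$x(t)=\frac12+\frac{a_t+b_t}{80}-\frac{b_t}{80}=y_t.$$

These values are distinct, so Assumption 2 holds. The images of $\mathbf 1$, $a$ and $b$ under $A$ are nonzero multiples of $(1,1,1,1,1)$, $(1,-1,0,0,0)$ and $(1,-1,1,-1,0)$. Their span contains $\theta$, so $\theta$ is estimable.

By the choice of $b$, $Af_k$ equals $n^{-1}\sum_tf_k(y_t)$ in states 3, 4 and 5. These three states have total posterior probability $1/2$ after every signal. Nothing about states 1 and 2 depends on $q$. Hence no report, as a function of the signal, depends on $q$. The signal distribution in state 3 does not depend on $q$ either, while $\theta$ in that state is $0.3$ or $0.1$. ∎

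### A.7 Theorem 5

Replace $\theta$ by $\theta^*$ or by $\theta'$, keeping $\pi$ and the signal distributions. The change lies in $\ker A^*$, so predictions are almost surely unchanged. The joint distribution of the state and the signals is also unchanged. Hence so are all peer-based reports, the operator $A$, and the validity of both assumptions.

The structure with $\theta^*$ is estimable, which gives (i). For (ii), every value $y$ of an estimator satisfies

$$\tfrac12\big[(y-\theta)^2+(y-\theta')^2\big]=(y-\theta^*)^2+(\theta-\theta^*)^2.$$

Taking expectations completes the proof. ∎

## B Crowds with unequal expertise

Assumption 2 can fail when a well-informed and a poorly informed agent make the same prediction. One more report restores parts (i) and (ii) of Theorem 3. Ask each agent for a second quantile $z_i'$ at an independent uniform level, scored in the same way. In Definition 2, set $\lambda=0$ and replace $\mathbb 1(x_i\in I)$ by $\mathbb 1(z_i'\in I)$.

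**Theorem 6.** *Suppose that Assumption 1 holds and $\theta=A\varphi$ with $\|\varphi\|_V<\infty$. In $\pi$-almost every state, the modified estimator converges in probability to $\theta$. Its error is $O_P(N^{-1/2})$ if predictions take finitely many values.*

*Proof.* Write $\Gamma f(t)=E[f(x_j)\mid t_i=t]$, so that $\Gamma\varphi(t_i)=E[\theta\mid t_i]=x_i$. Given $(\xi,t_i)$, the reports $z_i$ and $z_i'$ are independent draws from agent $i$'s belief about $x_j$. Define $D$ for the triples $(x_i,z_i,z_i')$. Step 1 of Appendix A.5 then gives $\|\psi\|_V\le2W$, inequality (4), and, in place of (3),

$$\big|E[\Gamma f(t_i)\,\Gamma\psi(t_i)\mid\xi]\big|\le4W^2\|f\|_V/\sqrt N. \tag{7}$$

The expectation is again taken with $\psi$ held fixed. Step 2's conclusion for $Af=0$ needs only Assumption 1. Fix $\xi\in\Xi_0$ with $A\varphi(\xi)=\theta(\xi)$.

Suppose a bounded $f$ has $\Gamma f=0$ almost surely in state $\xi$. By Assumption 1, this also holds unconditionally. Therefore

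$$\|Af\|^2=E[f(x_i)f(x_j)]=E[f(x_i)\,\Gamma f(t_i)]=0,$$

and so $Af(\xi)=0$. Taking $f=\psi$ in (7) gives $E[(\Gamma\psi)^2\mid\xi]\le8W^3/\sqrt N$. The Helly argument of Step 3, with the constraint $E[(\Gamma f)^2\mid\xi]\le\varepsilon$, now proves consistency.

If the support $S$ is finite, let $J$ be the matrix with entries $E[\Gamma\mathbb 1_{\{u\}}\,\Gamma\mathbb 1_{\{u'\}}\mid\xi]$ for $u,u'\in S$. By (7), $J\psi=O_P(N^{-1/2})$. By the previous paragraph, $f\mapsto Af(\xi)$ vanishes on $\ker J$. Hence $A\psi(\xi)=O_P(N^{-1/2})$, and (4) gives the rate. ∎

For example, suppose that each agent in the linear model independently receives a private signal with probability $p>0$ and otherwise predicts $s$. Then $E[x_i\mid\theta]=(1-p\omega)s+p\omega\theta$, and Theorem 6 applies with an affine $\varphi$.

## References

Candès, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when p is much larger than n. *Annals of Statistics*, 35(6):2313–2351.

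Chen, Y.-C., Mueller-Frank, M., and Pai, M. M. (2026). The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666, version of April 2026.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378.

Golub, B. and Morris, S. (2020). Expectations, networks, and conventions. arXiv:2009.13802.

Kiefer, J. and Wolfowitz, J. (1958). On the deviations of the empiric distribution function of vector chance variables. *Transactions of the American Mathematical Society*, 87(1):173–186.

Kong, Y. (2024). Peer expectation in robust forecast aggregation: The possibility/impossibility. arXiv:2402.06062.

Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics*, 73(3):615–624.

Libgober, J. (2023). Identifying wisdom (of the crowd): A regression approach. arXiv:2105.07097.

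Martinie, M., Wilkening, T., and Howe, P. D. (2020). Using meta-predictions to identify experts in the crowd when past performance is unknown. *PLOS ONE*, 15(4):e0232058.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71(5):1565–1578.

Palley, A. B. and Satopää, V. A. (2023). Boosting the wisdom of crowds within a single judgment problem: Weighted averaging based on peer predictions. *Management Science*, 69(9):5128–5146.

Palley, A. B. and Soll, J. B. (2019). Extracting the wisdom of crowds when information is shared. *Management Science*, 65(5):2291–2309.

Peker, C. (2023). Extracting the collective wisdom in probabilistic judgments. *Theory and Decision*, 94(3):467–501.

Prelec, D. (2004). A Bayesian truth serum for subjective data. *Science*, 306(5695):462–466.

Prelec, D. and McCoy, J. (2022). General identifiability of possible world models for crowd wisdom. Working paper.

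Prelec, D., Seung, H. S., and McCoy, J. (2017). A solution to the single-question crowd wisdom problem. *Nature*, 541(7638):532–535.

Rilling, J. (2024). Neutral pivoting: Strong bias correction for shared information. arXiv:2404.17737.

Samet, D. (1998). Iterated expectations and common priors. *Games and Economic Behavior*, 24(1–2):131–141.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics*, 170(2):491–498.

Song, M., Wang, Y., and Kong, Y. (2026). Robust aggregation of quantile statistics: From median to interval. arXiv:2611.04860.
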